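# Sample Sizes for Multivariate Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate confidence area assigns an interval to each of $m$ variables, and it covers a data vector if at most $l$ of the values fall outside their intervals. We determine how many observations are needed to estimate the narrowest such area for an arbitrary distribution. Suppose that the estimate may be $1+\eta$ times wider than the optimum and is evaluated with $s$ additional violations allowed. Put $t=s+1$, $L=l+t$ and $v=\min\{L,t/\eta\}$. For all $L\le m/2$ and $0\le\eta\le1$, the minimax sample size at a fixed small error in coverage is of order
$$m\log(1+v/t^2)+L\log(1+L/t^2).$$
Without slack this is $m\log(l+2)$, so allowing violations makes the estimation harder. The behavior changes at $s\approx\sqrt l$. Extra width reduces the sample size further, and we attain this reduction by patching together independent fits. For the problem without slack we also obtain the exact dependence on accuracy and failure probability.

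## 1 Introduction

A confidence area summarizes a multivariate distribution by a lower and an upper bound for each variable. Korpela, Oikarinen, Puolamäki and Ukkonen [13] proposed to regard a vector as covered when it violates at most $l$ of these intervals. They seek the area of least total width that covers a fraction $1-\alpha$ of the distribution.

In practice the area is fitted to a sample, and it then tends to be too narrow for new data. One motivation for the parameter $l$ was to reduce this overfitting. For uniform data, a calculation in [13] shows that the sample envelope reaches the desired coverage after about $2m/\alpha$ observations if $l=0$, but after about $2/\beta$ observations if $l=\beta m$. The experiments there point in the same direction.

This leaves the basic statistical question open: *how much data does it take to find an area that is both valid and narrow, when nothing is assumed about the distribution?* We answer it up to constant factors. The answer depends on two kinds of slack: a number $s$ of additional violations, and a factor $1+\eta$ in width.

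**Example 1: a fixed fraction of outlying variables.** Let $l=\beta m$ for a small fixed $\beta$, and require the estimate to be no wider than the optimum. If it is evaluated with the same $l$, then order $m\log m$ observations are necessary. This is more than the order $m$ needed for $l=0$. If it is evaluated with $s=\gamma m$ additional violations, where $\gamma\le\beta$, then order $\beta/\gamma^2$ observations are necessary and sufficient. The sample size $1/\beta$ suggested in [13] is therefore correct for all distributions when $s$ is comparable to $l$.

**Example 2: one percent of extra width.** Let $l=m^{3/4}$ and $s=m^{1/2}$. Matching the optimal width takes order $m^{3/4}$ observations. Coming within one percent of it takes order $m^{1/2}$.

### Contributions

- We determine the minimax sample size as a function of $m$, $l$, $s$ and $\eta$, with no logarithmic gap. The lower bounds hold for every estimator.
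- We bound the overfitting of all confidence areas simultaneously, so the bound also applies to heuristic fits.
- We give a patching algorithm that turns extra width into the optimal saving of data.
- For $s=\eta=0$ we determine the dependence on accuracy and failure probability as well.

Sec. 2 reviews earlier work and Sec. 3 defines the estimation problem. The results are stated in Sec. 4, and the algorithms that attain them are in Sec. 5. Sec. 6 lists what remains open. All proofs are in the appendix.

## 2 Related work

Minimum width bands with $l=0$ were studied in [11, 14]. Prediction regions that tolerate several violations appear in Wolf and Wunderli [22] and, in conformal form, in English et al. [5]. The optimization problem with general $l$ is due to [13], where it is shown to be NP-hard. Tatti [21] studies its approximability for $l=0$.

Finite-sample guarantees for minimum volume sets are usually derived from uniform convergence over a class of bounded VC dimension. See Scott and Nowak [20] and Gao et al. [6, 7]. For our problem, counting patterns gives the sample size $O(m\log m)$. Margin bounds for averages of classifiers [12, 19] give $O(m^2/(s+1)^2)$. Neither bound reflects $l$ or $\eta$, and we know of no earlier lower bounds in these parameters.

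Our proofs use partial concept classes [2, 16]. Rates without logarithmic losses were recently obtained by Zou [23] for learning such classes, and by Alon et al. [3] for scale-sensitive uniform convergence. Lemma A.1 is a result of this type. We prove the form that we need and claim no novelty for it.

Three other ideas have earlier counterparts. The negative drift in Lemma A.2 is an offset Rademacher argument in the sense of [15]. Combining a few independent empirical minimizers is known to help in classification [1]. The extra logarithm in our lower bounds resembles the one for unions of concepts [4] and for boxes on a torus [8].

## 3 Problem definition

**Definition 3.1.** A *confidence area* $B$ consists of nonempty compact intervals $B(1),\dots,B(m)$. Its *size* $|B|$ is the sum of their lengths. For $x\in\mathbb R^m$, let $V(x\mid B)$ be the number of $j$ with $x(j)\notin B(j)$.

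**Problem 3.1 (ProbCI and CombCI [13]).** Given a distribution $F$, ProbCI asks for an area of minimum size subject to $F(V(\cdot\mid B)>l)\le\alpha$. We denote this size by $\operatorname{Opt}(F)$. Given $n$ vectors, CombCI asks for an area of minimum size for which at most $k$ of the vectors have $V>l$.

The minimum is attained. Along a subsequence of a minimizing sequence, each interval either converges or escapes to infinity. Replace the escaping intervals by arbitrary points and apply Fatou's lemma.

**Problem 3.2 (Estimation).** An estimator receives $n$ independent draws from $F$ and returns an area $\hat B$, possibly using randomization. It *succeeds* if
$$|\hat B|\le(1+\eta)\operatorname{Opt}(F)\qquad\text{and}\qquad F\big(V(\cdot\mid\hat B)>l+s\big)\le\alpha+\varepsilon .$$
Let $n^*$ be the least $n$ for which some estimator succeeds with probability at least $1-\delta$ for every $F$.

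The slack can also be charged to the benchmark. Running the estimator with $l-s$ and $\alpha-\varepsilon$ gives an area that is valid at the nominal values $(l,\alpha)$.

Throughout, $l,s\ge0$ are integers, $\eta\in[0,1]$, and
$$t=s+1,\qquad L=l+t,\qquad v=\min\{L,\,t/\eta\},$$
with $v=L$ if $\eta=0$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $c_\alpha>0$ depends only on $\alpha\in(0,1)$.

## 4 Theoretical results

### 4.1 Required number of data vectors

Our main result is the following.

**Theorem 4.1.** *Let $L\le m/2$, $0<\varepsilon\le c_\alpha$ and $0<\delta\le1/8$. Put*
$$D=m\log\Big(1+\frac v{t^2}\Big)+L\log\Big(1+\frac L{t^2}\Big).$$
*Then*
$$c_\alpha D/\varepsilon\;\le\;n^*\;\le\;(\varepsilon\delta)^{-C}D .$$
*If $\eta\le t/L$, then also $n^*\le C(D+\log(1/\delta))/\varepsilon^2$.*

For fixed $\alpha,\varepsilon,\delta$ we thus have $n^*=\Theta(D)$, uniformly in $m,l,s,\eta$. The table shows the main regimes.

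| | $t\le\sqrt L$ | $t\ge\sqrt L$ |
|---|---|---|
| $\eta=0$ | $m\log(2L/t^2)$ | $mL/t^2$ |
| fixed $\eta>0$ | $m/t+L\log(2L/t^2)$ | $m/t+L^2/t^2$ |

Since $m/(2t)\le D\le m^2/t^2$, the sample size stays bounded as $m$ grows if and only if $s=\Omega(m)$.

The first term of $D$ is the cost of positioning the endpoints of the intervals. The second is the cost of locating the roughly $L$ intervals that can be placed anywhere. Extra width does not help with the latter, because it arises even when $\operatorname{Opt}(F)=0$.

### 4.2 Overfitting

The next theorem compares the training level $k/n$ with the level on new data, a comparison that is made experimentally in [13]. We write $F_n$ for the empirical distribution.

**Theorem 4.2.** *Let $L\le m$. With probability at least $1-\delta$, every area $B$ satisfies*
$$F\big(V(\cdot\mid B)>l+s\big)\le F_n\big(V(\cdot\mid B)>l\big)+C\sqrt{\frac{m\log(1+L/t^2)+\log(1/\delta)}{n}} .$$

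The bound does not involve the objective function. It therefore covers the two heuristics of [13], as well as other measures of size.

### 4.3 Confidence areas without slack

For the original problem the dependence on $\varepsilon$ and $\delta$ is also sharp.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, if $s=\eta=0$, then*
$$c_\alpha\,\frac{m\log(l+2)+\log(1/\delta)}{\varepsilon^2}\le n^*\le C\,\frac{m\log(l+2)+\log(1/\delta)}{\varepsilon^2}.$$

## 5 Algorithms

### 5.1 Exact fitting (EX)

The first algorithm returns an optimal solution of CombCI with $k=\lfloor(\alpha+\varepsilon/4)n\rfloor$. It attains Theorem 4.1 when $\eta\le t/L$.

The endpoints can be taken from the data. Dynamic programming over the variables, with the $n$ violation counts as the state, therefore solves CombCI in time $m(l+2)^n n^{O(1)}$. When $s=\Omega(m)$ and $\varepsilon,\delta$ are fixed, $n$ is constant and this time is polynomial in $m$.

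### 5.2 Patching (PA)

With high probability the output of EX has size at most $\operatorname{Opt}(F)$. It is thus subject to the lower bound for $\eta=0$. For $\eta>t/L$ we use a different algorithm. Let $r=\lceil20/(\varepsilon\delta)\rceil$ and $\rho=\eta\delta/(5r)$.

1. Split the sample into $r$ equal parts and run EX on each, obtaining $B_1,\dots,B_r$.
2. Select each pair $(p,j)$ with $2\le p\le r$ and $1\le j\le m$ independently with probability $\rho$.
3. Let $\hat B(j)$ be the union of $B_1(j)$ and all selected $B_p(j)$ that intersect $B_1(j)$.

Each $\hat B(j)$ is an interval. The idea is that $B_1$ can overfit badly only at vectors where it disagrees with independent fits in many variables. At those vectors the other fits offer many useful patches.

## 6 Concluding remarks

Allowing $l$ violations does not in itself reduce the worst-case need for data. The reduction comes from a gap between the number of violations used in fitting and the number used in evaluation, and from extra width. Theorem 4.1 quantifies both effects.

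Two questions remain. When $s$ or $\eta$ is positive, our bounds match in $m,l,s,\eta$ but not in $\varepsilon$ and $\delta$. Also, our algorithms solve CombCI exactly, so in general we make no claim about polynomial running time.

## A Appendix

### A.1 Proof of Theorem 4.2

Consider a family of pairs $(S,T)$ of disjoint sets. It *shatters* a finite set if, for every split of that set into two parts, some pair has the first part in $S$ and the second in $T$. The *dimension* of the family is the largest size of a shattered set. Our families are Borel-parametrized by the endpoints of the intervals, so the suprema below are measurable.

**Lemma A.1.** *If the dimension is at most $d$, where $d\ge1$, then with probability at least $1-\delta$ all pairs satisfy*
$$F(T)\le1-F_n(S)+C\sqrt{(d+\log(1/\delta))/n}.$$

The proof is in Sec. A.5. The main work is to bound the dimension, and we do this relative to a reference area $R$. Call variable $j$ *detached* if $B(j)\cap R(j)=\emptyset$, and *attached* otherwise. Let $\Delta(x\mid B,R)$ be the number of attached $j$ for which $x(j)$ lies in exactly one of $B(j)$ and $R(j)$.

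**Lemma A.2.** *Let $\Lambda$ be an integer, $1/2\le\gamma\le\Lambda$ and $0<\theta\le1$. Let $x_1,\dots,x_N$ satisfy $V(x_i\mid R)\le\Lambda$. For $I\subseteq[N]$, say that $B$ realizes $\sigma\in\{\pm1\}^I$ if it has at most $\Lambda$ detached variables and, for all $i\in I$,*
$$V(x_i\mid B)\le l\ \text{ if }\sigma_i=-1,\qquad V(x_i\mid B)\ge l+\gamma+\theta\Delta(x_i\mid B,R)\ \text{ if }\sigma_i=1 .$$
*If all patterns on $[N]$ are realized, then $N\le C(H_1+H_2)$, where*
$$H_1=m\log\Big(1+\frac1{\theta\gamma}\Big),\qquad H_2=\Lambda\log\Big(1+\frac{\Lambda}{\gamma^2}\Big).$$

*Proof.* Suppose that $N>C_1(H_1+H_2)$ for a large constant $C_1$. Considering $\Lambda\le\gamma^2$ and $\Lambda>\gamma^2$ separately gives $H_2\ge\Lambda/(3\gamma)\ge1/3$. In particular $N$ is large.

Write $V(x_i\mid B)=V(x_i\mid R)+f_B(i)+g_B(i)$, where $f_B$ is the contribution of the attached variables and $g_B$ that of the detached ones. We use two observations.

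First, suppose that $B_\sigma$ realizes $\sigma$ for every pattern on $I$. Average $\sum_{i\in I}\sigma_i(V(x_i\mid B_\sigma)-l)$ over uniform $\sigma$. The terms $V(x_i\mid R)-l$ average to zero, so
$$\frac{\gamma|I|}2+\theta\,\mathbb E\sum_{i:\sigma_i=1}\Delta(x_i\mid B_\sigma,R)\le\mathbb E\langle\sigma,f_{B_\sigma}\rangle+\mathbb E\langle\sigma,g_{B_\sigma}\rangle. \tag{1}$$
Inner products are taken over $I$. Subtracting a fixed vector from $f$ or $g$ does not change the right side.

Second, let $|I|\ge4$. Suppose that at least half of the patterns on $I$ are realized by areas that are divided into at most $2^{|I|/4}$ cells. Then one cell realizes at least $2^{|I|/2}$ patterns. By the Sauer–Shelah lemma [18], this cell realizes all patterns on a subset of size at least $|I|/10$. We call this *passing to a cell*.

*Step 1: detached variables.* Let $O_j$ be the list of indices $i$ with $x_i(j)\notin R(j)$, sorted by $x_i(j)$. These lists have total length at most $N\Lambda$. A detached variable contributes
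$$1-\mathbf 1[i\in O_j]-\mathbf 1[x_i(j)\in B(j)]$$
to $g_B(i)$. Both indicators describe contiguous segments of $O_j$.

Let $q=1+\lfloor\kappa N^3\gamma^4/\Lambda^4\rfloor$, where $\kappa$ is a small constant chosen before $C_1$. Cut each list into full blocks of length $q$ and at most one shorter block. A segment then consists of a run of full blocks and at most two *pieces*. Each piece lies inside a block and has fewer than $q$ entries.

Let $w_B\le\Lambda$ be the number of detached variables. The cell of $B$ records $\lfloor w_B/\gamma\rfloor$ and, for each of the two kinds of segment, the set of full blocks used.

We count the cells. The first record has at most $1+\Lambda/\gamma\le e^{3H_2}$ values. If there are no full blocks, nothing else is recorded. Otherwise $q\le N$, which gives $N<\Lambda^2/(\gamma^2\sqrt\kappa)$. For large $C_1$, this and $N>C_1H_2$ force $\Lambda>\gamma^2$, and hence $N\ge\Lambda$. The number $P$ of full blocks then satisfies
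$$P\le N\Lambda/q\le\Lambda(\Lambda/\gamma^2)^2/\kappa .$$
A union of at most $\Lambda$ runs is described by $2\Lambda$ nonnegative integers with sum at most $P$. There are at most $(e(1+P/(2\Lambda)))^{2\Lambda}$ such descriptions. The number of cells is therefore at most $e^{C_\kappa H_2}\le2^{N/4}$, where $C_\kappa$ depends only on $\kappa$.

Within a cell, $g_B$ is a fixed vector, plus a constant in $[0,\gamma)$, minus the indicators of at most $4\Lambda$ pieces. Each block contains at most two of these pieces.

Fix $I\subseteq[N]$. For a block $Q$, let $Z_Q$ be the largest absolute value of the sum of the $\sigma_i$, $i\in I$, over a segment of $Q$. Doob's inequality gives $\mathbb EZ_Q^4\le C|Q|^2$. If $q=1$ there are no pieces. If $q\ge2$, then $q\le2\kappa N^3\gamma^4/\Lambda^4$. By Hölder's inequality, the pieces then contribute at most
$$(4\Lambda)^{3/4}\Big(2\sum_Q\mathbb EZ_Q^4\Big)^{1/4}\le C\Lambda(qN)^{1/4}\le C\kappa^{1/4}\gamma N$$
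in expectation. The constant contributes at most $\gamma\sqrt N$. So for small $\kappa$, every $I$ and every choice of areas $B_\sigma$ from one cell satisfy
$$\mathbb E\langle\sigma,g_{B_\sigma}\rangle\le\gamma N/1000. \tag{2}$$
Pass to a cell that realizes all patterns on a set $I_1$ with $|I_1|\ge N/10$. From now on all areas belong to this cell.

*Step 2: distance from the reference.* If $B(j)=[a,b]$ meets $R(j)=[a',b']$, then the contribution of variable $j$ at a value $y$ is
$$\big(\mathbf 1[y<a]-\mathbf 1[y<a']\big)+\big(\mathbf 1[y>b]-\mathbf 1[y>b']\big).$$
The two terms have disjoint supports, whose union is the symmetric difference of the two intervals.

List the indices in $I_1$ in the order in which their values are passed when $a'$ or $b'$ moves left or right. This gives $4m$ fixed lists, each with a fixed sign $e_u$, $1\le u\le4m$. On $I_1$, the vector $f_B$ is the signed sum of the indicators of one prefix from each list. The unsigned sum is $\Delta(x_i\mid B,R)$. Let $p_u$ be the prefix lengths.

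Along list $u$, consider the random walk with increments
$$e_u\sigma_i-\theta\,\mathbf 1[\sigma_i=1]+\theta/4 .$$
The increments have mean $-\theta/4$ and a range of length at most 3. By Hoeffding's lemma, the exponential of $2\theta/9$ times the walk is a supermartingale. Hence the maximum of the walk exceeds $y$ with probability at most $e^{-2\theta y/9}$, and its mean is at most $5/\theta$. Summing over the lists and using (1) and (2), we obtain
$$\frac{\gamma N}{25}+\frac\theta4\,\mathbb E\sum_up_u\le\frac{20m}\theta. \tag{3}$$
If $\theta\gamma\ge1$, then $N\le500m/(\theta\gamma)\le1000H_1$, a contradiction.

*Step 3: the case $\theta\gamma<1$.* By (3), at least half of the patterns on $I_1$ are realized with $\sum_up_u\le160m/\theta^2$. Divide these areas into cells according to the vector $(\lfloor p_u/\lceil\gamma^2\rceil\rfloor)_u$. The number of cells is at most
$$\big(e(1+40/(\theta\gamma)^2)\big)^{4m}\le e^{CH_1}\le2^{|I_1|/4}.$$
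Pass to a cell that realizes all patterns on a set $I_2$ with $|I_2|\ge N/100$.

In this cell, each prefix consists of a fixed part followed by fewer than $\gamma^2$ further entries of its list. Doob's inequality gives $\mathbb E\langle\sigma,f_{B_\sigma}\rangle\le4m\cdot2\gamma$ on $I_2$. Now (1) and (2) give
$$\gamma N/200\le8m\gamma+\gamma N/1000,$$
so $N\le2000m$. Since $H_1\ge m\log2$, this is again a contradiction. ∎

**Lemma A.3.** *For integers $l\ge0$ and $t\ge1$ with $L=l+t\le m$, the family of pairs $(\{V(\cdot\mid B)\le l\},\{V(\cdot\mid B)\ge l+t\})$ has dimension at most $Cm\log(1+L/t^2)$.*

*Proof.* Let $x_0,\dots,x_N$ be shattered, and choose $R$ with $V(x_i\mid R)\le l$ for all $i$. Use only patterns in which $V(x_0\mid B)\le l$. At a detached variable, $x_0$ violates $B$ or $R$. So there are at most $2l$ detached variables.

If $V(x_i\mid B)=l+y$ with $y\ge t$, then $\Delta(x_i\mid B,R)\le2l+y$. Moreover
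$$y\ge\frac t2+\frac t{4L}(2l+y).$$
Lemma A.2 thus applies with $\Lambda=2L$, $\gamma=t/2$ and $\theta=t/(4L)$. The extra point $x_0$ is absorbed in the constant, because $m\log(1+L/t^2)\ge m/(2t)\ge1/2$. ∎

Lemmas A.1 and A.3 together prove Theorem 4.2.

### A.2 Proof of Theorem 4.1: upper bounds

By Hoeffding's inequality, an optimal area for $F$ is feasible for EX except with probability $e^{-n\varepsilon^2/8}$. When it is feasible, the output has size at most $\operatorname{Opt}(F)$. Theorem 4.2 bounds the coverage of the output. If $\eta\le t/L$, then $v=L$, and both upper bounds follow.

Now let $\eta>t/L$, so that $v/t^2=1/(\eta t)$. Run PA with parts of size $n_0$, and put $\theta=\rho/(16r)$. Condition on $B_2,\dots,B_r$ and define
$$S(B)=\{x:V(x\mid B)\le l\},\qquad T_1(B)=\{x:V(x\mid B)>2L\}.$$
For $p\ge2$ define
$$T_p(B)=\big\{x:\ V(x\mid B_p)\le2L,\ \ l+t/2+\theta\Delta(x\mid B,B_p)\le V(x\mid B)\le2L\big\}.$$
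Let $T(B)=\bigcup_pT_p(B)$.

**Lemma A.4.** *The family $(S(B),T(B))$ has dimension at most $(\varepsilon\delta)^{-C}D$.*

*Proof.* Lemma A.3, with $L$ in place of $t$, bounds the dimension of $(S,T_1)$ by $Cm/L\le CD$.

For $p\ge2$, take a set shattered by $(S,T_p)$, and keep one of its points in $T_p(B)$. Then $B$ has at most $4L$ variables detached from $B_p$. Lemma A.2 applies to the other points with $R=B_p$, $\Lambda=4L$ and $\gamma=t/2$. Hence each family $(S,T_p)$ has dimension at most $d=\lceil C(\eta/\theta)D\rceil$, where $\eta/\theta=80r^2/\delta$.

Now let $(S,T)$ shatter $N$ points, and fix a realizing area for each pattern. Color the points independently and uniformly with $1,\dots,r$. Keep a pattern if each of its points in $T$ lies in the set $T_p$ of its own color. The expected number of patterns kept is at least $(1+1/r)^N$.

The kept patterns shatter at most $rd$ points, since otherwise some $(S,T_p)$ would shatter $d+1$ points of color $p$. If $N\ge rd$, the Sauer–Shelah lemma therefore gives
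$$(1+1/r)^N\le\big(eN/(rd)\big)^{rd}.$$
It follows that $N\le Cdr^2\log(2r)$. ∎

Let $G_{pp'}(x)$ be the number of variables $j$ at which $B_p(j)$ meets $B_{p'}(j)$ and $x(j)\in B_{p'}(j)\setminus B_p(j)$. Then
$$\Delta(x\mid B_p,B_{p'})=G_{pp'}(x)+G_{p'p}(x).$$
Call $p$ *eligible* at $x$ if $V(x\mid B_p)\le2L$. Call it *dominant* if, in addition, $G_{pp'}(x)<G_{p'p}(x)$ for every other eligible $p'$. At most one index is dominant at $x$. The fits are independent and identically distributed, so index 1 is dominant at $x$ with probability at most $1/r$.

Suppose that $x\notin T(B_1)$ and that 1 is not dominant at $x$. Index 1 is eligible, so some eligible $p\ge2$ has $G_{1p}(x)\ge\Delta/2$, where $\Delta=\Delta(x\mid B_1,B_p)$. Since $x\notin T_p(B_1)$,
$$V(x\mid B_1)<l+t/2+\theta\Delta .$$
If $\theta\Delta\le1/2$, this already gives $V(x\mid\hat B)\le l+s$.

Otherwise, the patches from $B_p$ remove $Y\sim\operatorname{Bin}(G_{1p}(x),\rho)$ violations, and $\mathbb EY\ge8r\theta\Delta>4r$. Chebyshev's inequality gives $\Pr[Y<\theta\Delta]\le4/\mathbb EY\le1/r$. In both cases $V(x\mid\hat B)\le l+s$ except with probability $1/r$.

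Take $n_0=\lceil(\varepsilon\delta)^{-C}D\rceil$. Each of the following statements fails with probability at most $\delta/5$.

1. All $B_p$ have size at most $\operatorname{Opt}(F)$.
2. The patches add length at most $\eta\max_p|B_p|$.
3. $F(T(B_1))\le\alpha+\varepsilon/2$.
4. The vectors at which 1 is dominant have mass at most $\varepsilon/4$.
5. The other vectors outside $T(B_1)$ with $V(x\mid\hat B)>l+s$ have mass at most $\varepsilon/4$.

The first follows from Hoeffding's inequality. The third follows from Lemmas A.1 and A.4, applied to the first part of the sample. The others follow from Markov's inequality. When all five hold, PA succeeds. ∎

### A.3 Proof of Theorem 4.1: lower bound

A *noise variable* is an independent variable that is uniform on $[0,M]$. We choose $M$ last and as large as needed. An area of size at most $2W$ is violated in all noise variables, except with probability at most $2W/M$. Let $U$ be the distribution in which all $m$ variables are noise, and let $P_0$ be the point mass at the origin.

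**Lemma A.5.** $n^*\ge c_\alpha\log(1/\delta)/\varepsilon^2$.

*Proof.* Consider $pU+(1-p)P_0$. For $p=\alpha$, success requires size zero. For $p=\alpha+2\varepsilon$, it requires positive size. The two distributions have Kullback–Leibler divergence at most $4\varepsilon^2/(\alpha(1-\alpha))$. By the Bretagnolle–Huber inequality, $n^*$ times this divergence is at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

**Lemma A.6.** *There is an absolute constant $c_1\in(0,1/4]$ with the following property. Let $Y$ be a sum of independent variables, each with a range of length at most 4, and let $\mathbb EY\ge0$. Then $\Pr[Y>-2]\ge c_1$. If $Y$ is integer-valued, then also $\Pr[Y>0]\ge c_1\Pr[Y<0]$.*

*Proof.* Assume that $z=\mathbb EY^2>0$. Expanding the fourth moment gives $\mathbb EY^4\le C(z+z^2)$. Since $\mathbb EY\ge0$, we have
$$\mathbb E|Y|\le2\,\mathbb EY_+\le2\sqrt{z\Pr[Y>0]}.$$
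Hölder's inequality gives $z^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Hence $\Pr[Y>0]\ge c\min\{1,z\}$.

This proves both claims if $z\ge1$. If $z<1$, use $\Pr[Y\le-2]\le z/4$, and for integer $Y$ use $\Pr[Y<0]\le z$. ∎

Put $c_0=c_1/2$. We call a triple $(F_0,W,N)$ *hard* if it has the following two properties.

- **(a)** Every area of size at most $(1+\eta)W$ has $F_0(V>l+s)\ge c_0$.
- **(b)** From independent draws $x_1,\dots,x_N$ of $F_0$, one can choose an area $B$ with $|B|\le W$ and $V(0\mid B)\le l$ such that $\Pr[V(x_i\mid B)>l]\le c_0/100$ for every $i$.

**Lemma A.7.** *If a hard triple exists, then $n^*\ge c_\alpha N/\varepsilon$.*

*Proof.* By Lemma A.5 we may assume that $N$ exceeds a large constant. Let $w=10\varepsilon/c_0$. Draw $x_1,\dots,x_N$ from $F_0$, let $F_N$ be their empirical distribution, and put
$$F=(\alpha-\varepsilon)U+wF_N+(1-\alpha+\varepsilon-w)P_0 .$$
By (b) and Markov's inequality, $\operatorname{Opt}(F)\le W$ with probability at least $0.9$.

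Give an estimator $n\le N/(20w)$ draws from $F$. Draws from $F_N$ are made by choosing uniform indices, independently of the $x_i$. With probability at least $0.9$, at least $N/2$ indices are never chosen. Given the chosen indices and the output $\hat B$, the remaining $x_i$ are still independent draws from $F_0$.

If $|\hat B|\le(1+\eta)W$, then by (a) at least $c_0N/4$ of these vectors have $V>l+s$, with probability at least $0.9$. In that case
$$F\big(V(\cdot\mid\hat B)>l+s\big)\ge(\alpha-\varepsilon)(1-2W/M)+2.5\,\varepsilon>\alpha+\varepsilon .$$
So the estimator fails with probability at least $0.7$ on average over $F$, and hence for some $F$. ∎

We will choose the areas in (b) by looking for crowded bins. Let $K_0=\lceil e^{54}\rceil$.

**Lemma A.8.** *Throw $N$ balls independently and uniformly into $g$ rows of $K\ge K_0$ bins. Suppose that $\lambda=N/(gK)\ge\log K$. In each row, mark the first bin of maximum load. Then each ball lies in a marked bin with probability at least*
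$$\frac1K\Big(1+\frac1{17}\sqrt{\frac{\log K}\lambda}\Big).$$

*Proof.* By symmetry, the probability equals $\mathbb E\max_uY_u/(K\lambda)$, where $Y_1,\dots,Y_K$ are the loads in one row.

We use the following reverse Chernoff bound [10]. A binomial variable with mean $\lambda$ and success probability at most $1/2$ is at least $(1+\zeta)\lambda$ with probability at least $e^{-9\zeta^2\lambda}$, provided that $0<\zeta\le1/2$ and $\zeta^2\lambda\ge3$. Take $\zeta^2=\log K/(18\lambda)$, which makes this probability at least $K^{-1/2}$.

For multinomial counts, the probability that all counts stay below given bounds is at most the product of the marginal probabilities [17]. Thus $\max_uY_u\ge(1+\zeta)\lambda$ with probability at least $1-e^{-\sqrt K}\ge1/2$.

The maximum is always at least the row average, which has mean $\lambda$ and variance at most $\lambda/K$. Therefore
$$\mathbb E\max_uY_u\ge\lambda+\zeta\lambda/2-\sqrt{\lambda/K}\ge(1+\zeta/4)\lambda. \qquad ∎$$

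**Lemma A.9.** *There is a constant $C_2$ such that, for every integer $b\ge C_2t$, there are integers $K\ge K_0$ and $\lambda$ with $K\lambda\ge cb\log(1+b/t^2)$ and the following property. For any $g\ge1$, repeat the experiment of Lemma A.8 independently $b$ times with $N=gK\lambda$ balls. Then each ball lands in a marked bin at least $b/K+4t$ times, except with probability at most $c_0/100$.*

*Proof.* Choose a constant $A\ge8$ with $8/A^2\le c_0/100$, then a sufficiently large constant $A_1$, and let $C_2=K_0A_1$. Put
$$K=\max\{K_0,\lfloor b/(A_1t^2)\rfloor\},\quad h=\frac bK,\quad z=A(t+\sqrt h),\quad\lambda=\Big\lfloor\Big(\frac h{17z}\Big)^2\log K\Big\rfloor .$$
We have $h\ge A_1t$, so $h\ge34z$ and $\lambda\ge\log K$.

By Lemma A.8, the number of marked landings dominates a binomial variable with mean $h+z\le2h$. Since $z\ge8t$, Chebyshev's inequality bounds the failure probability by $8h/z^2\le8/A^2$.

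Finally, $K\lambda\ge cb\log K\cdot\min\{1,h/t^2\}$. If $K=K_0$, then $b/t^2$ is bounded and this is at least $cb\cdot b/t^2$. Otherwise $h\ge t^2$ and $\log K\ge c\log(1+b/t^2)$. ∎

We now build three hard triples. Each uses at most $m/2$ *design variables* and at most $l$ noise variables. All other variables are zero. The area in (b) uses the interval $\{0\}$ outside the design variables.

**Construction 1: $N\ge cm/t$.** Let $g=\lfloor m/(4t)\rfloor$. By Lemma A.5 we need only treat $g\ge16$. Use $l$ noise variables and $g$ blocks of $2t$ design variables. A draw is the indicator vector of a uniformly chosen block. Put $N=\lfloor g/8\rfloor$ and $W=2tN$. Using $[0,1]$ on the blocks drawn, and $\{0\}$ elsewhere, gives (b).

For (a), take an area of size at most $2W\le tg/2$, and suppose that some block vector has at most $s$ design violations. Then fewer than $3t$ design intervals miss 0. At most $tg/2$ contain both 0 and 1, so at most $tg/2+3t$ contain 1. Each block vector with at most $s$ design violations needs more than $t$ of these. There are thus at most $g/2+3\le3g/4$ such block vectors, which gives (a).

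This yields $n^*\ge c_\alpha m/(t\varepsilon)$. It accounts for the first term of $D$ if $v=O(t)$, and for the second if $L=O(t)$. We may therefore assume $b\ge C_2t$ in the next two constructions. In both, take $K$ and $\lambda$ from Lemma A.9, and put
$$h=b/K,\qquad l_0=\lfloor b-h-3t\rfloor .$$
Since $C_2t\le b\le L/4$, we have $0\le l_0\le b\le l$. We use $l-l_0$ noise variables.

**Construction 2: $N\ge cm\log(1+v/t^2)$.** Let $b=\lfloor v/4\rfloor$ and $g=\lfloor m/(4b)\rfloor\ge2$. The design variables form $b$ groups of $g$ pairs. Independently in each group, a draw chooses a uniform pair and a uniform $u\in[K]$. It gives that pair the values $(u,K-u)$, and the other pairs the values $(0,0)$. Put $W=bgK$ and $N=gK\lambda$. Then $N$ has the stated order.

Regard each pair as a row of $K$ bins. If $u_0$ is its marked bin, give the pair the intervals
$$[0,u_0]\quad\text{and}\quad[0,K-u_0]. \tag{4}$$
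The total size is $W$. The values $(u,K-u)$ cause no violation if $u=u_0$, and one violation otherwise. By Lemma A.9, each $x_i$ has at most $b-h-4t\le l_0$ design violations, except with probability at most $c_0/100$. This gives (b).

For (a), note that the two variables of a pair have $K+1$ and $K$ possible values. These values are integers, and each has probability at least $1/(gK)$. An interval of length $y$ contains at most $y+1$ integers. An area of size at most $(1+\eta)W$ therefore has, in expectation, at least
$$\frac{bg(2K-1)-(1+\eta)W}{gK}=b-h-\eta b\ge b-h-t/4$$
design violations.

The groups contribute independently, each with a range of length at most 4. By Lemma A.6, the number of design violations exceeds $b-h-t/4-2\ge l_0+s$ with probability at least $c_1$. Together with the noise variables, this gives (a).

**Construction 3: $N\ge cL\log(1+L/t^2)$.** Let $b=\lfloor L/4\rfloor$. Use $b$ independent design variables, each uniform on $[K]$. Put $W=0$ and $N=K\lambda$.

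In each design variable, let the interval be the single most frequent value, with ties broken as in Lemma A.8. Lemma A.9 with $g=1$ gives (b), because $V(0\mid B)\le b\le l$. Every area of size zero has at least $b-h$ design violations in expectation, so (a) follows as before.

Applying Lemma A.7 to the three constructions proves $n^*\ge c_\alpha D/\varepsilon$. ∎

### A.4 Proof of Theorem 4.3

The upper bound is part of Theorem 4.1. Put $D_0=m\log(l+2)$. By Lemma A.5, it suffices to prove $n^*\ge c_\alpha D_0/\varepsilon^2$ when $D_0$ exceeds a large constant. We need a distribution with many optimal areas, so that a sample can favor one of them.

**Lemma A.10.** *For every $N\ge CD_0$ there are $F_0$, $W$ and $\beta\in(0,1)$ with the following properties.*

*(a) Every area of size at most $W$ has $F_0(V\le l)\le\beta+1/N$.*

*(b) Let $F_N$ be the empirical distribution of $N$ draws from $F_0$. Let $\Phi$ be the maximum of $F_N(V\le l)$ over areas with $|B|\le W$ and $V(0\mid B)=0$. Then $\mathbb E\Phi\ge\beta+4\kappa$, where $\kappa=c_2\sqrt{D_0/N}$ and $c_2>0$ is an absolute constant.*

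*Proof.* The term $1/N$ in (a) absorbs the probability of covering a noise variable. We ignore that event below.

First let $l<4K_0$, so that $D_0=\Theta(m)$. Put $W=g=\lfloor m/4\rfloor$. Use $l$ noise variables and a uniformly chosen standard basis vector of $\mathbb R^{2g}$. If some design interval misses 0, at most one basis vector is covered. Otherwise at most $g$ are covered. So (a) holds with $\beta=1/2$.

For (b), pair up the design variables, and cover the more frequent basis vector in each pair. The difference of the two counts has mean zero, variance $N/g\ge1$ and fourth moment at most $4(N/g)^2$. Its expected absolute value is therefore at least $c\sqrt{N/g}$. This gives $\mathbb E\Phi\ge1/2+c\sqrt{g/N}$.

Now let $l\ge4K_0$. Use the groups and pairs of Construction 2 with
$$b=K=\lfloor l/4\rfloor,\qquad g=\lfloor m/(4b)\rfloor,\qquad W=bgK .$$
With probability $\pi=c_1/2$ a draw is a *test vector*. It has the values $(u,K-u)$ in the chosen pairs, and $l-b+1$ noise variables. Otherwise it is a *guard vector*. It has the values $(u,K+1-u)$ in the chosen pairs, and $l-b$ noise variables. The guards make it unprofitable to move width from one pair to another.

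Fix an area of size at most $W$. Let $Y$ be the number of design violations of a guard, minus $b$. Counting integers as before gives
$$\mathbb EY\ge\frac{2bgK-W}{gK}-b=0 .$$
A guard is covered only if $Y\le0$.

Couple a test vector to the guard by using the same pairs and the same values of $u$. In a given group, the test vector has fewer violations only if the second interval of the chosen pair contains $K-u$ but not $K+1-u$. This has probability at most $1/K$, independently over the groups. A test vector is covered only if this happens in some group or if $Y<0$. The coverage is thus at most
$$(1-\pi)\big(1-\Pr[Y>0]\big)+\pi\big(\Pr[Y<0]+1-(1-1/K)^K\big).$$
By Lemma A.6 and the choice of $\pi$, this is at most $\beta:=1-\pi(1-1/K)^K$. This proves (a).

For (b), condition on which draws are test vectors, and let $N'$ be their number. Mark bins using the test vectors only, and use the intervals (4). Every guard is covered. A test vector is missed with probability $(1-p)^K$, where $p\ge1/K$ is its probability of landing in a marked bin in one group.

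With probability at least $1/2$ we have $N'\ge\pi N/2\ge gK\log K$. In that case Lemma A.8 gives $p\ge(1+c\sqrt{D_0/N})/K$, and so
$$(1-p)^K\le(1-1/K)^K-c\sqrt{D_0/N}.$$
Taking the expectation over $N'$ proves (b). ∎

Let $w=\min\{\alpha,1-\alpha\}$ and $N=\lfloor c_2^2w^2D_0/\varepsilon^2\rfloor$. Then $w\kappa\ge\varepsilon$, and $N\ge CD_0$ when $\varepsilon\le c_\alpha$. Put
$$a=1-\alpha-w(\beta+3\kappa),\qquad F=wF_N+aP_0+(1-w-a)U .$$
The weights are nonnegative because $\beta+3\kappa\le1$.

Changing one draw changes $\Phi$ by at most $1/N$. Since $D_0$ is large, the bounded differences inequality gives $\Phi\ge\beta+3\kappa$ with probability at least $0.9$. On this event $\operatorname{Opt}(F)\le W$.

Give an estimator $n\le cN$ draws from $F$. As in Lemma A.7, it sees only vectors $x_i$ whose indices lie in a set $I$ that is independent of the $x_i$. Enlarge $I$ to have exactly $n$ elements.

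By Theorem 4.2 applied to $F_0$ we need the reverse direction of its inequality, which Lemma A.1 supplies directly: for $s=0$ the sets $S$ and $T$ are complements, so the bound reads $F_n(S)\le F_0(S)+C\sqrt{D_0/n}$. Hence, with probability at least $0.9$, every area of size at most $W$ covers at most $n(\beta+1/N)+C\sqrt{D_0n}$ of the vectors indexed by $I$.

The other vectors are independent of $\hat B$. If $|\hat B|\le W$, then it covers at most $(N-n)(\beta+1/N)+2\sqrt N$ of them, with probability at least $0.9$.

For small $c$ and large $D_0$, these two bounds give $F_N(V(\cdot\mid\hat B)\le l)\le\beta+\kappa$. Therefore
$$F\big(V(\cdot\mid\hat B)\le l\big)\le1-\alpha-2w\kappa+W/M<1-\alpha-\varepsilon .$$
So the estimator fails with probability at least $0.7$ for some $F$. This proves Theorem 4.3. ∎

### A.5 Proof of Lemma A.1

By the bounded differences inequality, it suffices to show
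$$\mathbb E\sup\big(F_n(S)+F(T)\big)\le1+C\sqrt{d/n}.$$
We may assume that $n\ge4d$.

On a fixed sequence of $n$ points, a pair $(S,T)$ defines a partial function $h$ on $[n]$, equal to $-1$ on $S$ and to $1$ on $T$. For uniform $\sigma\in\{\pm1\}^n$, put
$$\phi(\sigma)=\max_h|\{i:h(i)=\sigma_i\}|.$$
Replace $F(T)$ by the empirical mass in an independent sample, and swap the two $i$th observations when $\sigma_i=1$. This bounds the expectation above by $2/n$ times the largest value of $\mathbb E\phi$ over point sequences. The function $\phi$ has bounded differences. It therefore suffices to show that $\phi\le n/2+C\sqrt{dn}$ with probability at least $1/2$.

*Approximation.* We claim that for each $k\ge1$ there is a random vector in $\{\pm1\}^n$ with the following property. For every $h$, with probability at least $e^{-Cdk^2}$, it differs from $h$ on at most $2^{-k}n$ points of the domain of $h$.

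We use the one-inclusion rule [9], which applies to partial classes [2]. Given $r$ independent points from a distribution $\mu$ on the domain of $h$, labeled by $h$, it returns a total function with expected $\mu$-error at most $d/(r+1)$. For $r=\lceil8d\rceil$, the error is at most $1/4$ with probability at least $1/2$.

Run this rule $6k$ times, each time on $r$ uniform indices with uniform labels, and take the majority vote. To analyze the vote, assume that the domain of $h$ has at least $2^{-k}n$ points, since otherwise the claim is trivial. Give each of these points weight 1, and double its weight whenever a run errs on it.

The normalized weights $\mu$ always satisfy $\mu(i)\le2^{7k}/n$. So, given the past, each run has $\mu$-error at most $1/4$ with probability at least $\frac12\,2^{-(7k+1)r}$. If all runs do, the final total weight is at most $(5/4)^{6k}n$. Every error of the majority vote has weight at least $2^{3k}$. Since $(5/4)^6/8<1/2$, the claim follows.

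*Chaining.* Let $J=\lceil\log_2\sqrt{n/d}\,\rceil$. For $k\le J$, let $\mathcal N_k$ consist of $\lceil e^{Cdk^2}\rceil$ independent copies of the random vector above, drawn independently of $\sigma$. Let $h$ attain $\phi(\sigma)$, and put $G=\{i:h(i)=\sigma_i\}$.

For large $C$, with probability at least $3/4$ every $\mathcal N_k$ contains an approximation $g_k$ of $h$ as in the claim. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we also have
$$\langle\sigma,g\rangle\le Ck\sqrt{dn},\qquad\langle\sigma,g-g'\rangle\le Ck\sqrt d\,\|g-g'\|_2 .$$
Here the first inequality holds for all $k$ and $g\in\mathcal N_k$, and the second for all $k\ge2$, $g\in\mathcal N_k$ and $g'\in\mathcal N_{k-1}$.

Assume both events, and assume $|G|\ge n/2$, since otherwise we are done. Let $A_k=\{i:g_k(i)=\sigma_i\}$. Then $|G\setminus A_k|\le2^{-k}n$ and $|A_k|\le n/2+Ck\sqrt{dn}$. Since $\sqrt{dn}\le2^{1-k}n$ for $k\le J$,
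$$|A_k\triangle G|=|A_k|-|G|+2|G\setminus A_k|\le Ck2^{-k}n .$$
It follows that $\|g_k-g_{k-1}\|_2^2\le Ck2^{-k}n$. Summing the increments gives
$$\langle\sigma,g_J\rangle\le C\sqrt{dn}\sum_{k\ge1}k^{3/2}2^{-k/2}\le C\sqrt{dn}.$$
Finally, $\phi(\sigma)=|G|\le|A_J|+2^{-J}n\le n/2+C\sqrt{dn}$. ∎
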